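# Quadratic Network Game Filters for Forward-Looking Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Quadratic Network Game (QNG) filter of Eksin, Molavi, Ribeiro and Jadbabaie computes equilibrium play in a repeated Gaussian game, provided that agents are myopic and linear equilibria exist. We treat the same scalar game with agents who maximize discounted payoffs over an infinite horizon. We assume a monotonicity condition, which holds if the discount factors and interaction weights satisfy $(1+\sqrt{\gamma_i})\sum_j|\beta_{ij}|<1$. It also holds in the linear Cournot game with unconstrained quantities, for any number of firms and any discount factors below one. If actions are executed with Gaussian errors of any positive variance, then on every network there is a perfect Bayesian equilibrium in randomized linear strategies, which agents implement with a local filter. Without execution errors, the same strategies are arbitrarily accurate approximate equilibria at every history, while exact bounded linear equilibria can fail to exist. With execution errors, mean actions in every bounded linear equilibrium converge to a myopic equilibrium. The factor $1+\sqrt\gamma$ is optimal for this convergence.

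## I. Introduction

An agent whose neighbors learn from his actions has a reason to mislead them. A firm that cuts output today suggests that the market is weak, and may face less competition tomorrow. Its rivals anticipate this, which changes what they infer and therefore the return to misleading them. On a network, the distortion also reaches agents whom the firm never observes.

The QNG filter [1] describes learning in quadratic games when this motive is absent. Theorem 1 of [1] assumes that agents are myopic and that linear equilibrium strategies exist at all times. It then computes beliefs and strategies by a forward recursion. Remark 2 of [1] leaves forward-looking agents aside, and Mossel, Olsman and Tamuz [2, Sec. V] ask for a tractable strategic version of Gaussian learning. This paper extends the theorem to discounted payoffs and proves existence under an explicit condition, either exactly with small execution errors or approximately without them.

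For myopic agents, existence is a static question [3]–[5], and there are results on consensus and information aggregation [2], [6], [7]. For forward-looking agents, beliefs propagate forward in time while incentives propagate backward. Finite-horizon linear equilibria with public actions are characterized by forward–backward equations in [8] and [9], and the authors of [8] note that they have no general existence proof. Babichenko [10] gives a fixed-point characterization with private observations on a finite interval of continuous time. Equilibria have been constructed for particular structures. These include a symmetric oligopoly with a public price [11], one forward-looking player facing a myopic one [12], symmetric insiders with finitely many trading dates [13], and a stationary duopoly [14]. Closest to our conclusions is [11], which also proves convergence to the static complete-information outcome. We know of no earlier existence or convergence theorem for Gaussian games with payoff externalities that allows an infinite horizon, an arbitrary observation network, and asymmetric agents who all look ahead.

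Section II sets up the game. Section III shows that an agent's second-order condition limits how far he can move the others (Lemma 2). This gives a bound on actions that is independent of the horizon (Lemma 3), and from it the existence theorem (Theorem 1). Section IV derives the filter, which contains that of [1] as a special case (Theorem 2). Section V proves convergence under the same condition, with execution errors (Theorem 3). Section VI applies the results to Cournot competition, and Section VII gives two counterexamples that mark their limits.

**Notation.** We write $\mathbf 1$ for the all-one vector, $\mathbf e_i$ for a standard basis vector, and $A^\dagger$ for a pseudoinverse. An infinite symmetric matrix satisfies $Q\succeq0$ if all its finite principal submatrices are positive semidefinite. We use $0^0=1$.

## II. Discounted Gaussian Quadratic Games

Agents $1,\dots,N$, with $N\ge2$, occupy the nodes of a connected undirected graph. Agent $i$ has neighbors $n(i)$, and $\bar n(i):=n(i)\cup\{i\}$. He observes $x_i=\theta+\epsilon_i$, where the $\epsilon_i$ are independent centered Gaussians with variances $c_i\ge0$. As in the initialization of [1], the prior on $\theta$ is flat. That is, agent $i$ takes $x_i$ as given, sets $\theta=x_i-\epsilon_i$, and leaves the law of the noises unchanged.

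At stage $t=0,1,\dots$ his payoff is
$$u_i(t)=-\tfrac12a_i(t)^2+a_i(t)b_i(t),\qquad b_i(t):=\delta\theta+\sum_j\beta_{ij}a_j(t),\tag{1}$$
where $B=(\beta_{ij})$ has zero diagonal. His history $h_{i,t}$ consists of $x_i$ and the actions $a_j(s)$ with $j\in\bar n(i)$ and $s<t$. He discounts payoffs by $\gamma_i\in[0,1)$.

For $\sigma\ge0$, let $\Gamma_\sigma$ be the game in which each action equals the agent's choice plus an independent $\mathcal N(0,\sigma^2)$ error. This is a Gaussian version of Selten's trembles [15]. Choices may be randomized. The game of [1] is $\Gamma_0$ with all $\gamma_i=0$.

Our assumption on payoffs is the following.

**Condition (A).** There are weights $p_i>0$ such that
$$\sum_ip_iz_i\Big(\frac{z_i}{1+\sqrt{\gamma_i}}-\sum_j\beta_{ij}z_j\Big)>0\quad\text{for all }z\in\mathbb R^N\setminus\{0\}.$$

### A. Linear strategies and equilibria

A *linear strategy* in $\Gamma_\sigma$ produces actions
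$$a_i(t)=\bar a_i(t)+\rho_i(t)w_i(t),\qquad \bar a_i(t)=\alpha_i(t)x_i+\sum_{s<t}\sum_{j\in\bar n(i)}\kappa_{ij}(t,s)a_j(s).\tag{2}$$
The coefficients are deterministic, $\rho_i(t)\ge\sigma$, and the $w_i(t)$ are independent standard Gaussians. We call $\bar a_i(t)$ the *mean action*. If $\rho_i(t)>\sigma$, the agent adds noise deliberately, as the insider does in [16].

Let $\mathcal H$ be the Hilbert space spanned by all $\epsilon_i$ and $w_i(t)$, with covariance as inner product. A *form* is an expression $X=m(X)\theta+X^\circ$ with $m(X)\in\mathbb R$ and $X^\circ\in\mathcal H$. We set $\|X\|^2=m(X)^2+\|X^\circ\|^2$, and $\langle X,Y\rangle=\langle X^\circ,Y\rangle$ for $Y\in\mathcal H$. Under a linear profile all actions are forms. The profile is *bounded* if $\sup_{i,t}\|a_i(t)\|<\infty$.

Write $m_j(s):=m(a_j(s))$. Let $P_{i,t}$ be the orthogonal projection of $\mathcal H$ onto the span of the $a_j(s)-m_j(s)x_i$ with $j\in\bar n(i)$ and $s<t$. Gaussian conditioning on $h_{i,t}$ gives
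$$\mathbf E_{i,t}X=m(X)x_i+P_{i,t}\big(X-m(X)x_i\big).\tag{3}$$

A linear profile is a *$\Delta$-equilibrium* if
$$\limsup_{n\to\infty}\mathbf E\Big[\sum_{t=s}^n\gamma_i^{t-s}\big(u_i'(t)-u_i(t)\big)\,\Big|\,h_{i,s}\Big]\le\Delta\tag{4}$$
for every agent, stage, history in the support, and deviation from that history on. Here $u_i'$ is the payoff under the deviation. Deviations may be nonlinear and randomized, and need only have finite conditional second moments at each stage.

An *equilibrium* is a $0$-equilibrium. If all $\rho_i(t)>0$, every history is in the support and Bayes' rule determines beliefs everywhere. An equilibrium is then a perfect Bayesian equilibrium.

**Remark 1.** Condition (A) holds if $(1+\sqrt{\gamma_i})\sum_j|\beta_{ij}|<1$ for all $i$. For myopic agents this is the condition in [1, Remark 3]. To verify (A), let $Z=\operatorname{diag}\big((1+\sqrt{\gamma_i})^{-1}\big)-(|\beta_{ij}|)$. Then $Z\mathbf 1>0$, and a Neumann series shows that $p:=Z^{-T}\mathbf 1>0$. The symmetric matrix $\operatorname{diag}(p)Z+Z^T\operatorname{diag}(p)$ has positive row sums and nonpositive off-diagonal entries, so it is positive definite. The sum in (A) is at least $|z|^T\operatorname{diag}(p)Z|z|$.

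**Remark 2.** Payoff terms that depend only on other agents' actions are irrelevant to myopic agents but matter to forward-looking ones. Our results concern the payoff (1), which is that of [1, Theorem 1].

## III. Propagation of Deviations

Against linear strategies, an agent can change what others do but not what he learns. This is the absence of a dual effect, familiar from linear stochastic control [17].

**Lemma 1.** *Fix linear strategies for the agents $j\ne i$. Let $a_j^0(t)$ be their actions when all actions of $i$ are replaced by zero, and let $z_i(t)=\delta\theta+\sum_j\beta_{ij}a^0_j(t)$. These forms involve neither $\epsilon_i$ nor $w_i$. There are numbers $G_i(t,s)$, polynomial in the others' coefficients, such that, whatever $i$ does,*
$$b_i(t)=z_i(t)+\sum_{s<t}G_i(t,s)a_i(s).\tag{5}$$
*The history $h_{i,t}$ is in linear bijection with the pair formed by $i$'s past actions and*
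$$h^0_{i,t}:=\big(x_i,\ a_j^0(s):j\in n(i),\ s<t\big).$$
*His posterior on $\theta$, the signals and the others' noises is the posterior given $h^0_{i,t}$.*

*Proof.* By induction in (2), $a_j(t)-a_j^0(t)$ is a linear combination of the $a_i(s)$, $s<t$, with polynomial coefficients. This gives (5) and the bijection. Agent $i$'s past actions are functions of $h^0_{i,t}$ and his own independent randomness, so they carry no further information. ∎

Let $Q_i$ be the symmetric matrix with unit diagonal and entries
$$Q_i(t,s)=-\gamma_i^{(t-s)/2}G_i(t,s),\qquad t>s.$$
Define
$$(\mathcal G_iv)(s):=\sum_{t>s}\gamma_i^{t-s}G_i(t,s)v(t),\qquad F_i:=a_i-b_i-\mathcal G_ia_i,\qquad \nu_i(s):=\langle F_i(s),w_i(s)\rangle.$$
The term $\mathcal G_ia_i$ is the marginal value of influencing later play. If $Q_i\succeq0$, its entries lie in $[-1,1]$. Hence
$$|\gamma_i^{t-s}G_i(t,s)|\le\gamma_i^{(t-s)/2},\tag{6}$$
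and the series converges for bounded $v$.

**Lemma 2.** *For $\sigma\ge0$, a bounded linear profile is an equilibrium of $\Gamma_\sigma$ if and only if, for all $i$ and $s$,*
$$\text{(C1) } Q_i\succeq0,\qquad\text{(C2) } \mathbf E_{i,s}F_i(s)=0,\qquad\text{(C3) } (\rho_i(s)-\sigma)\nu_i(s)=0.$$

*Proof.* Drop the index $i$, and count time from the stage at which a deviation starts. Run the deviation and the prescribed strategy with the same signals and the same noises for the other agents. Let $d_t$ be the difference between the two actions. By (1) and (5),
$$u'(t)-u(t)=d_t\big(b(t)-a(t)\big)-\tfrac12d_t^2+\big(a(t)+d_t\big)\sum_{s<t}G(t,s)d_s.$$
Put $\tilde d_t=\gamma^{t/2}d_t$ for $t\le n$ and $\tilde d_t=0$ for $t>n$. The part of the discounted sum up to $n$ that is quadratic in $d$ equals $-\frac12\tilde d^TQ\tilde d$. Under (C1), the whole sum equals
$$-\sum_{s\le n}\gamma^sd_sF(s)-\tfrac12\tilde d^TQ\tilde d+\sum_{t>n}\gamma^{t/2}a(t)(Q\tilde d)_t.\tag{7}$$

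*Necessity.* By Lemma 1, a deviator can keep track of the actions that his prescribed strategy would have produced. Let him add to them a finitely supported deterministic sequence, multiplied by one private fair random sign. The linear terms have mean zero, so (C1) follows when $\gamma>0$. When $\gamma=0$, we have $Q=I$.

Adding a constant $q$ at stage $s$ alone gains $-q\mathbf E_{i,s}F(s)-q^2/2$. This gives (C2). If $\rho(s)>\sigma$, he can use noise $(\rho(s)+q)w(s)$ for small $|q|$, and then recover $w(s)$ from his action. This gains $-q\nu(s)-q^2/2$, which gives (C3).

*Sufficiency.* Use the same execution errors in both runs. Cauchy–Schwarz for $Q$ gives $|(Q\tilde d)_t|\le(\tilde d^TQ\tilde d)^{1/2}$. The last two terms of (7) therefore sum to at most
$$\tfrac12\Big(\sum_{t>n}\gamma^{t/2}|a(t)|\Big)^2.$$
Given the starting history, the second moments of $a(t)$ are bounded in $t$. The expectation of this expression thus tends to zero.

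Now condition on $h^0_{i,s}$ and on all of $i$'s own randomness through stage $s$. This determines $d_s$. By Lemma 1 and (C2), the conditional mean of $F(s)$ is $\nu(s)w(s)$.

Suppose $\nu(s)\ne0$. Then $\rho(s)>0$, since otherwise $w(s)$ occurs in no action, and $\rho(s)=\sigma$ by (C3). So $\sigma w(s)$ is the common execution error, and $d_s$ is independent of it. In all cases $\mathbf E[d_sF(s)]=0$, which proves (4) with $\Delta=0$. ∎

Condition (C1) is the analogue of the absence of price manipulation in models of market impact [18].

Put $y_i(t):=\bar a_i(t)-m_i(t)x_i$, which lies in the range of $P_{i,t}$. Since $P_{i,s}w_j(t)=0$ for $t\ge s$, equation (3) splits (C2) into
$$m_i(s)-(\mathcal G_im_i)(s)-\sum_j\beta_{ij}m_j(s)=\delta,\tag{8}$$
$$P_{i,s}\Big[y_i(s)-(\mathcal G_iy_i)(s)-\sum_j\beta_{ij}y_j(s)-\psi_i(\mathbf m(s))\Big]=0,\tag{9}$$
where $\psi_i(\mathbf m):=-\delta\epsilon_i+\sum_j\beta_{ij}m_j(\epsilon_j-\epsilon_i)$.

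The kernels and projections in (8)–(9) depend on the unknown strategies. The next lemma bounds the solutions using only the second-order condition. The parameters $\lambda$ and $\mu$ are needed in the existence proof.

**Lemma 3.** *Assume (A). There are $\eta\in(0,1)$ and $C$, depending only on $B$ and the discount factors, with the following property. Let the stages be $0,\dots,T$ with $T\le\infty$. Let $\lambda\in[0,1]$, let $\mu_i(t)\ge0$ be bounded, and let the kernels $G_i$ satisfy $Q_i+\operatorname{diag}(\mu_i)\succeq0$. Suppose that bounded sequences $v_i,f_i$ in a real Hilbert space satisfy*
$$\Big\langle v_i(t),\ (1+\mu_i(t))v_i(t)-(\mathcal G_iv_i)(t)-\lambda\sum_j\beta_{ij}v_j(t)-f_i(t)\Big\rangle=0\tag{10}$$
*for all $i,t$. Then, for every $s$,*
$$\sum_{t\ge s}\eta^{t-s}\sum_i\|v_i(t)\|^2\le C\sum_{t\ge s}\eta^{t-s}\sum_i\|f_i(t)\|^2.$$

*Proof.* Take $\eta\in(\max_i\gamma_i,1)$ and put $r_i=\sqrt{\gamma_i/\eta}$. If $\eta$ is close enough to one, (A) gives $\chi>0$ with
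$$\sum_ip_iz_i\Big(\frac{z_i}{1+r_i}-\lambda\sum_j\beta_{ij}z_j\Big)\ge\chi|z|^2\tag{11}$$
for $\lambda=0$ and $\lambda=1$, hence for all $\lambda\in[0,1]$. Taking coordinates extends (11) to vectors $z_i$ in a Hilbert space.

By shifting time, assume $s=0$. Fix $i$ and drop the index. The Toeplitz matrix $(r^{|t-u|})$ has the Poisson kernel as its symbol, so it dominates $\frac{1-r}{1+r}I$. Write $Q^\mu=Q+\operatorname{diag}(\mu)$. Entrywise products of positive semidefinite matrices are positive semidefinite, so
$$\big(r^{|t-u|}Q^\mu(t,u)\big)_{t,u}\succeq\tfrac{1-r}{1+r}\operatorname{diag}(1+\mu).$$
With $\tilde v_t=\eta^{t/2}v(t)$ we obtain
$$\begin{aligned}\sum_t\eta^t\big\langle v(t),(1+\mu(t))v(t)-(\mathcal Gv)(t)\big\rangle
&=\tfrac12\sum_t(1+\mu(t))\|\tilde v_t\|^2+\tfrac12\sum_{t,u}r^{|t-u|}Q^\mu(t,u)\langle\tilde v_t,\tilde v_u\rangle\\
&\ge\frac1{1+r}\sum_t\eta^t\|v(t)\|^2.\end{aligned}$$
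All sums converge absolutely, because the entries of $Q^\mu$ are bounded and $\sum_t\|\tilde v_t\|<\infty$.

Multiply (10) by $p_i\eta^t$, sum, and use (11). The result is
$$\chi\sum_{i,t}\eta^t\|v_i(t)\|^2\le\sum_{i,t}p_i\eta^t\langle v_i(t),f_i(t)\rangle.$$
Cauchy–Schwarz completes the proof. ∎

Because this bound does not depend on $T$, it survives the passage to an infinite horizon.

**Theorem 1.** *Assume (A). For every network and every $\sigma>0$ there is a bounded linear profile with the following properties.*

1. *It is a perfect Bayesian equilibrium of $\Gamma_\sigma$.*
2. *When it is played in the error-free game $\Gamma_0$, no agent $i$ can gain more than $\sigma^2/(2(1-\gamma_i))$ by deviating at any history.*
3. *It satisfies $\|\bar a_i(t)\|\le C$ and $\rho_i(t)\le\sigma+C$, with $C$ independent of $t$, $\sigma$ and the edges of the network.*

*In particular, $\Gamma_0$ has a bounded linear $\Delta$-equilibrium with full support for every $\Delta>0$.*

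*Proof.* See Appendix A. ∎

## IV. Forward-Looking Network Game Filter

Agents must now estimate past action noises as well as private signals. Let
$$\boldsymbol\omega_t:=[\mathbf x;\mathbf w(0);\dots;\mathbf w(t-1)],\qquad \hat{\boldsymbol\omega}_{i,t}:=\mathbf E_{i,t}[\boldsymbol\omega_t],$$
and let $M_{i,t}$ be the error covariance. This enlarges the state of [1] in the manner of the noise state of [10].

Let $\boldsymbol\pi_t$ be the vector of precision weights, padded with zeros, for which $\mathbf E[\theta\mid\mathbf x]=\boldsymbol\pi_t^T\boldsymbol\omega_t$. For $u>t$, let $\boldsymbol\ell_i(u,t)$ collect the coefficients of $a_i(u)$ on $\boldsymbol\omega_t$. Set
$$\mathbf g_{i,t}:=\sum_{u>t}\gamma_i^{u-t}G_i(u,t)\boldsymbol\ell_i(u,t).$$
This term plays the role of the information wedge of [10].

**Theorem 2.** *Let $\sigma\ge0$. Under a linear profile, beliefs are Gaussian, $\hat{\boldsymbol\omega}_{i,t}=L_{i,t}\boldsymbol\omega_t$, and $\bar a_i(t)=\mathbf v_{i,t}^T\hat{\boldsymbol\omega}_{i,t}$ for deterministic $L_{i,t}$ and $\mathbf v_{i,t}$. The initial values are*
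$$L_{i,0}=\mathbf 1\mathbf e_i^T,\qquad M_{i,0}=(I-L_{i,0})\operatorname{diag}(\mathbf c)(I-L_{i,0})^T.$$
*Let $H^T$ have rows $[\mathbf v_{j,t}^TL_{j,t},\ \rho_j(t)\mathbf e_j^T]$ for $j\in\bar n(i)$. Put $L^+=\operatorname{diag}(L_{i,t},0)$, $M^+=\operatorname{diag}(M_{i,t},I)$ and $\hat{\boldsymbol\omega}^+=[\hat{\boldsymbol\omega}_{i,t};\mathbf 0]$. Then*
$$\begin{aligned}K&=M^+H(H^TM^+H)^\dagger,&\hat{\boldsymbol\omega}_{i,t+1}&=\hat{\boldsymbol\omega}^++K\big(\mathbf a_{\bar n(i)}(t)-H^T\hat{\boldsymbol\omega}^+\big),\\
M_{i,t+1}&=M^+-KH^TM^+,&L_{i,t+1}&=L^++KH^T(I-L^+).\end{aligned}\tag{12}$$
*A bounded linear profile is an equilibrium if and only if it satisfies (C1), (C3) and*
$$\Big(\mathbf v_{i,t}-\sum_j\beta_{ij}L_{j,t}^T\mathbf v_{j,t}-\delta\boldsymbol\pi_t-\mathbf g_{i,t}\Big)^TL_{i,t}\boldsymbol\omega_t=0\quad\text{for all }i,t.\tag{13}$$
*Such a profile exists when (A) holds and $\sigma>0$.*

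*Proof.* The initial values follow from (3). The mean action is a linear combination of $\boldsymbol\omega_t$ that agent $i$ knows, so it equals the same combination of $\hat{\boldsymbol\omega}_{i,t}$.

Given $h_{i,t}$, the vector $\boldsymbol\omega_{t+1}$ is Gaussian with mean $\hat{\boldsymbol\omega}^+$ and covariance $M^+$. The new observation is $H^T\boldsymbol\omega_{t+1}$, and Gaussian conditioning gives (12).

Finally, $\mathbf E_{i,t}\theta=\boldsymbol\pi_t^T\hat{\boldsymbol\omega}_{i,t}$ and $\mathbf E_{i,t}a_i(u)=\boldsymbol\ell_i(u,t)^T\hat{\boldsymbol\omega}_{i,t}$. Hence (13) is (C2). Apply Lemma 2 and Theorem 1. ∎

The coefficients do not depend on the realized signals. Given them, agent $i$ updates $\hat{\boldsymbol\omega}_{i,t}$ from local observations alone.

**Remark 3.** If $\sigma=0$ and all $\gamma_i=0$, then $Q_i=I$, $\mathbf g_{i,t}=0$ and $\nu_i(t)=\rho_i(t)$. Condition (C3) forces $\rho_i(t)=0$, and Lemma 2 does not use boundedness. The noise coordinates drop out, and (12)–(13) become the recursion and linear system of [1, Theorem 1]. With positive discount factors, $\mathbf g_{i,t}$ depends on later coefficients, so the equations must be solved jointly across stages.

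## V. Long-Run Play

Patient agents might be expected to sustain manipulation forever. Under (A), arbitrarily small execution errors rule this out in bounded linear equilibria. Let $P_{i,\infty}$ be the strong limit of the increasing projections $P_{i,t}$, and define $\mathbf E_{i,\infty}$ by (3).

**Theorem 3.** *Assume (A) and $\sigma>0$. Every bounded linear equilibrium of $\Gamma_\sigma$ has the following properties.*

1. *The term $(\mathcal G_ia_i)(t)$ tends to zero in norm, and $\rho_i(t)=\sigma$ for all large $t$.*
2. *The mean actions $\bar a_i(t)$ converge in norm to the unique forms satisfying*
$$a_i^\infty=\mathbf E_{i,\infty}\Big[\delta\theta+\sum_j\beta_{ij}a_j^\infty\Big].\tag{14}$$
3. *If $\beta_{ij}=\beta$ for all $i\ne j$, the limit is the equilibrium with all signals pooled:*
$$a_i^\infty=\frac{\delta\,\mathbf E[\theta\mid\mathbf x]}{1-(N-1)\beta}.$$

*Proof.* See Appendix B. ∎

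## VI. Cournot Competition

Let firm $i$ earn $(\theta-\sum_ja_j)a_i$, as in [1, Sec. VI], with quantities unconstrained in sign. Dividing by two gives (1) with $\beta_{ij}=-\frac12$ for $i\ne j$ and $\delta=\frac12$. The diagonal dominance condition of [1] fails for $N\ge3$. With $p_i=1$, however, the sum in (A) is
$$\sum_i\Big(\frac1{1+\sqrt{\gamma_i}}-\frac12\Big)z_i^2+\frac12\Big(\sum_iz_i\Big)^2,$$
which is positive definite whenever all $\gamma_i<1$.

Consequently, for any number of firms, any connected network, any discount factors below one and any $\sigma>0$, a bounded linear perfect Bayesian equilibrium exists. In every such equilibrium, each firm's mean output converges to $\mathbf E[\theta\mid\mathbf x]/(N+1)$. This is the limit found numerically for myopic firms in [1].

## VII. Two Counterexamples

The first example shows that the factor $1+\sqrt\gamma$ in Theorem 3 cannot be lowered. For two agents with a common discount factor $\gamma$ and $\beta_{12}=\beta_{21}=\beta>0$, condition (A) says that $\beta<1/(1+\sqrt\gamma)$.

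**Proposition 1.** *In this two-agent game, let $c_1=c_2=0$, $\sigma>0$, $0<\gamma<1$ and $1/(1+\sqrt\gamma)<\beta<1$. There is a bounded linear equilibrium whose mean actions do not converge.*

*Proof.* Put
$$r=\sqrt\gamma,\qquad \phi=\frac{1-\beta}{\beta r}\in(0,1),\qquad k=\frac1{\beta r},\qquad m=\frac{\delta}{(1+r)^{-1}-\beta}.$$
Both agents know $\theta$. Let them play $a_i(t)=m\theta+S_t+\sigma w_i(t)$, where $S_0=0$ and
$$S_{t+1}=\phi S_t+k\sum_j\big(a_j(t)-m\theta-S_t\big).$$
Under this profile $S_{t+1}=\phi S_t+k\sigma(w_1(t)+w_2(t))$. This sequence is bounded in norm and does not converge.

Since $\phi-k=-1/r$, we have $G_i(t,s)=r^{-1}(-1/r)^{t-s-1}$. Thus $Q_i(t,s)=(-1)^{t-s}$, which is positive semidefinite. Summing geometric series gives
$$\mathbf E_{i,s}F_i(s)=\Big[m\Big(1-\beta-\frac r{1+r}\Big)-\delta\Big]\theta+\Big[1-\beta-\frac{r\phi}{1+r\phi}\Big]S_s=0.$$
Condition (C3) holds because $\rho_i=\sigma$. Apply Lemma 2. ∎

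The second example shows that Theorem 1 cannot be extended to $\sigma=0$, even when only one agent is slightly patient. Its mechanism resembles Kreps's example of nonexistence of rational expectations equilibrium [19]: an action reveals the state exactly when it is expected not to.

**Proposition 2.** *Take five agents with edges $12,13,23,24,34,45$ and variances $\mathbf c=(0,1,2,2,0)$. Let $\delta=1$, $\beta_{12}=-\frac23$, $\beta_{23}=\frac12$, and let all other weights vanish. Let $\gamma_2=\gamma\in(0,\frac1{10})$ and $\gamma_i=0$ for $i\neq2$. Then (A) holds, but $\Gamma_0$ has no bounded linear equilibrium, randomized or not.*

*Proof.* See Appendix C. ∎

## VIII. Conclusion

The QNG filter extends to agents with discounted payoffs over an infinite horizon. Under (A), bounded linear equilibria exist for every positive level of execution error, and their mean actions converge to myopic equilibrium play. Without errors, approximate equilibria exist to any accuracy, and exact bounded linear ones may not.

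The constant in (A) is optimal for convergence. We do not know whether it is optimal for existence. The existence proof uses degree theory and gives neither uniqueness nor an efficient method for finding the coefficients. The dimension of the filter grows linearly with time.

## Appendix A: Proof of Theorem 1

We use the following consequence of Brouwer degree. Let $\Phi:[0,1]\times\mathbb R^n\to\mathbb R^n$ be continuous, with $\Phi(0,\cdot)$ constant. If the fixed points of all the maps $\Phi(\lambda,\cdot)$ lie in one bounded set, then $\Phi(1,\cdot)$ has a fixed point.

*Step 1: a regularized response.* Fix a last stage $T<\infty$ and $\tau\in(0,\frac12]$. Take a vector of coefficients in (2), and replace each $\rho$ by $\max(\rho,\sigma)$. For agent $i$, compute $z$ and $G$ from Lemma 1 in the game with parameters $(\lambda B,\lambda\delta)$. We omit the index $i$.

For numbers $\mu_s\ge0$, define a matrix $A$ by
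$$A(s,s)=1+\mu_s,\qquad A(t,s)=-G(t,s),\qquad A(s,t)=-\gamma^{t-s}G(t,s)\qquad(t>s).$$
By (5), $(Aa-z)_s=F(s)+\mu_sa(s)=:F^\mu(s)$, with all sums ending at $T$.

Perform Gaussian elimination in the order $T,T-1,\dots,0$. The pivot at $s$ is $\mu_s+q_s$, where $q_s$ depends only on $G$ and the $\mu_t$ with $t>s$. Choose successively $\mu_s=\max(0,\tau-q_s)$, so that the pivot is $D_s=\max(q_s,\tau)$. This yields
$$A=R\operatorname{diag}(D)\,U,$$
with $R$ unit upper triangular and $U$ unit lower triangular. All factors are continuous in $G$.

The matrices $A$ and $Q+\operatorname{diag}(\mu)$ have the same principal minors. For $\gamma>0$ they are diagonally similar, and for $\gamma=0$ they are triangular with the same diagonal. Hence $Q+\operatorname{diag}(\mu)$ is positive definite, with pivots $D_s$. The Schur complement formula then gives $q_s\le1$, so $D_s\le1$.

Put $\zeta=R^{-1}z$, and define the response of agent $i$ by
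$$(Ua)_s=D_s^{-1}\mathbf E[\zeta_s\mid h^0_{i,s}]+\rho_sw_i(s),\qquad \rho_s=\sigma\big(1+(\tau^{-1}-1)\min(\mu_s,1)\big).\tag{15}$$
By Lemma 1 this is a strategy of the form (2). Each $a_j^0(u)$ contains its own new noise $w_j(u)$ with coefficient at least $\sigma$. The Gram matrix used in the conditional expectation is therefore nonsingular. So the coefficients of (15) depend continuously on $\lambda$ and on the input.

These responses define $\Phi$. At $\lambda=0$ the response is $a(s)=\sigma w_i(s)$ for every input.

*Step 2: equations at a fixed point.* At a fixed point of $\Phi(\lambda,\cdot)$ we have $F^\mu=Re$, where
$$e_t=D_t\rho_tw_i(t)-\big(\zeta_t-\mathbf E_{i,t}\zeta_t\big).$$
The term in parentheses does not involve $w_i$. Since $R$ is unit upper triangular,
$$\mathbf E_{i,s}F^\mu(s)=0,\qquad\langle F^\mu(s),w_i(s)\rangle=D_s\rho_s\le\sigma.\tag{16}$$
For the inequality, either $\mu_s=0$ and $\rho_s=\sigma$, or $D_s=\tau$ and $\rho_s\le\sigma/\tau$.

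*Step 3: bounds.* The first equation in (16) gives (8)–(9) with parameters $(\lambda B,\lambda\delta)$ and with the leading terms multiplied by $1+\mu_i(s)$. Apply Lemma 3 to the scalars $m_i(t)$, with $f_i=\lambda\delta$. This bounds $\mathbf m(t)$, and hence $\psi_i(\mathbf m(t))$. Since $y_i(t)$ lies in the range of $P_{i,t}$, the lemma applies next to $y_i(t)$, with $f_i(t)=\lambda\psi_i(\mathbf m(t))$. We obtain
$$|m_i(t)|,\ \|y_i(t)\|,\ \|\bar a_i(t)\|\le C_0,$$
where $C_0$ depends only on $B$, $\delta$, $\mathbf c$ and the discount factors.

Let $C_1=\sqrt2\,C_0\max_i\sqrt{\gamma_i}/(1-\sqrt{\gamma_i})$, and take $\tau$ so small that $2C_1\tau<\sigma$. We claim that
$$\rho_s\le\sigma+C_1,\qquad\mu_s\le2C_1\tau/\sigma<1.\tag{17}$$
Suppose this holds at all stages $t>s$. Positive definiteness gives $|Q(t,s)|\le\sqrt{2(1+\mu_s)}$. By (16),
$$(1+\mu_s)\rho_s=D_s\rho_s+\sum_{t>s}\gamma^{t-s}G(t,s)\langle y_i(t),w_i(s)\rangle\le\sigma+C_1\sqrt{1+\mu_s}.$$
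This bounds $\rho_s$, and (15) then bounds $\mu_s$. Backward induction proves (17). In particular, all $\|a_i(t)\|$ are uniformly bounded.

For $j\in\bar n(i)$ and $s<t$, equation (2) gives
$$\langle a_i(t),w_j(s)\rangle=\kappa_{ij}(t,s)\rho_j(s)+\sum_{s<u<t}\sum_{k\in\bar n(i)}\kappa_{ik}(t,u)\langle a_k(u),w_j(s)\rangle.$$
As $\rho_j(s)\ge\sigma$, descending induction on $s$ bounds all $\kappa_{ij}(t,s)$. The coefficient of $\theta$ in (2) then bounds $\alpha_i(t)$. These bounds may depend on $t$ and $\sigma$, but not on $T$, $\tau$ or $\lambda$. Therefore $\Phi(1,\cdot)$ has a fixed point.

*Step 4: the limit.* Take such fixed points for $T=n$ and $\tau=1/n$, with $n$ large. Pass to a diagonal subsequence along which every coefficient converges. Each action and each $G_i(t,s)$ is polynomial in finitely many coefficients, so it converges too. The limit profile is bounded and satisfies part 3.

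By (17), $\mu\to0$ uniformly, which gives (C1). The terms of the series in $F^\mu_i(s)$ are bounded by a constant times $\gamma_i^{(t-s)/2}$, so $F_i^\mu(s)\to F_i(s)$ in norm. The projections $P_{i,s}$ converge because the limiting Gram matrices are nonsingular. Thus (16) gives (C2).

If the limiting $\rho_i(s)$ exceeds $\sigma$, then eventually $\mu_s>0$ and $D_s=\tau$. Equations (16)–(17) give $\nu_i(s)=0$, which is (C3). Lemma 2 now proves part 1.

*Step 5: the error-free game.* Let $a'$ be a deviation in $\Gamma_0$ from any history. By Lemma 1, in $\Gamma_\sigma$ the agent can choose the actions that $a'$ would have produced without errors. His executed actions are then $a'(t)+\sigma w'(t)$, with $w'$ independent of $a'$ and $z_i$.

The sum in (5) involves only $s<t$, so the errors lower each expected stage payoff by exactly $\sigma^2/2$. By part 1, the deviation with errors is not profitable. Hence $a'$ gains at most $\sigma^2/(2(1-\gamma_i))$. ∎

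## Appendix B: Proof of Theorem 3

*Step 1: weak limits.* Let $s_n\to\infty$. By (6) and boundedness, there is a subsequence along which, for all fixed $t$ and $s$:

- the numbers $\gamma_i^{t-s}G_i(s_n+t,s_n+s)$, $t>s$, converge;
- $m_i(s_n+t)\to m_i^*(t)$;
- $y_i(s_n+t)\rightharpoonup y_i^*(t)$ weakly in $\mathcal H$.

Let $\mathcal G_i^n$ be the shifted operators and $\mathcal G_i^*$ the operator with the limiting kernel. Write
$$(\mathcal A^nv)_i=v_i-\mathcal G_i^nv_i-\sum_j\beta_{ij}v_j,$$
and define $\mathcal A^*$ likewise. Each $y_i^*(t)$ lies in the range of $P_{i,\infty}$. The projections are self-adjoint and converge strongly, and (6) controls the tails of the series. We may therefore pass to weak limits in (9):
$$P_{i,\infty}\big[(\mathcal A^*y^*)_i(t)-\psi_i(\mathbf m^*(t))\big]=0.\tag{18}$$

*Step 2: strong convergence.* We use the standard argument for Galerkin approximations, with Lemma 3 supplying coercivity. Set
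$$\hat y^n_i(t)=P_{i,s_n+t}\,y_i^*(t),\qquad v_i^n(t)=y_i(s_n+t)-\hat y_i^n(t).$$
Then $\hat y_i^n(t)\to y_i^*(t)$ in norm, and $v_i^n(t)$ lies in the range of $P_{i,s_n+t}$. By (9), $v^n$ satisfies (10) for the shifted kernels, with $\lambda=1$, $\mu=0$ and
$$f_i^n(t)=P_{i,s_n+t}\big[\psi_i(\mathbf m(s_n+t))-(\mathcal A^n\hat y^n)_i(t)\big].$$
These vectors are uniformly bounded. By (18), they tend to zero in norm for each $t$. Lemma 3 and dominated convergence give $v_i^n(t)\to0$. Hence $y_i(s_n+t)\to y_i^*(t)$ in norm.

*Step 3: the limiting kernel vanishes.* The noises $w_k(s_n+s)$ converge weakly to zero. Step 2 therefore gives
$$\langle y_j(s_n+t),w_k(s_n+s)\rangle\to0$$
for all $j,k,t,s$. Taking the coefficient of $w_i(s)$ in (5) yields, for $t>s$,
$$G_i(t,s)\rho_i(s)=\sum_j\beta_{ij}\langle y_j(t),w_i(s)\rangle-\sum_{s<u<t}G_i(t,u)\langle y_i(u),w_i(s)\rangle.$$
Shift this identity by $s_n$ and use $\rho_i\ge\sigma$. Induction on $t-s$ gives $G_i(s_n+t,s_n+s)\to0$. Thus $\mathcal G_i^*=0$.

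*Step 4: parts 1 and 2.* The limits of (8) and (9) now read
$$\mathbf m^*=B\mathbf m^*+\delta\mathbf 1,\qquad y_i^*=P_{i,\infty}\Big[\sum_j\beta_{ij}y_j^*+\psi_i(\mathbf m^*)\Big].$$
By (3), this system is equivalent to (14).

Condition (A) implies $\sum_ip_iz_i(z_i-\sum_j\beta_{ij}z_j)>0$ for $z\ne0$. So $I-B$ is invertible and $\mathbf m^*$ is unique. The difference $v$ of two solutions for $y^*$ satisfies $\sum_ip_i\langle v_i,v_i-\sum_j\beta_{ij}v_j\rangle=0$, and hence vanishes.

Every sequence $s_n\to\infty$ thus has a subsequence with the same limit, which proves part 2. Step 3 and (6) likewise give $(\mathcal G_ia_i)(t)\to0$. It follows that
$$\nu_i(t)=\rho_i(t)-\langle(\mathcal G_ia_i)(t),w_i(t)\rangle$$
is positive for large $t$. Then (C3) forces $\rho_i(t)=\sigma$, proving part 1.

*Step 5: part 3.* This step follows the agreement arguments of [20], [6] and [2]. Let $\mathcal I_i$ be the closed span of $x_i$ and all actions that $i$ observes. By (3), $\mathbf E_{i,\infty}X$ is the unique nearest point to $X$ among the forms in $\mathcal I_i$ with $\theta$-coefficient $m(X)$.

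Time averages of $a_j(t)$ converge in norm to $a_j^\infty$, so $a_j^\infty\in\mathcal I_i$ for $j\in n(i)$. The numbers $1+\beta$ and $1-(N-1)\beta$ are eigenvalues of $I-B$, hence nonzero. By (14),
$$a_i^\infty=\mathbf E_{i,\infty}X,\qquad X:=\frac{\delta\theta+\beta\sum_{j=1}^Na_j^\infty}{1+\beta}.$$
For neighbors $i$ and $j$ this gives $\|X-a_i^\infty\|\le\|X-a_j^\infty\|$, and also the reverse inequality. Uniqueness of the nearest point gives $a_i^\infty=a_j^\infty$. By connectedness all limits equal one form $a^\infty$, and
$$(1-(N-1)\beta)\,a^\infty=\delta\,\mathbf E_{i,\infty}\theta.$$

If $\delta=0$ we are done. Otherwise all agents have the same estimate
$$\hat\theta=\sum_ik_ix_i+W,$$
where $\sum_ik_i=1$ and $W$ lies in the closed span of the action noises. The form $\hat\theta-x_i$ lies in the range of $P_{i,\infty}$, so $\langle\hat\theta-\theta,\hat\theta-x_i\rangle=0$. Multiplying by $k_i$ and summing gives $\|W\|^2=0$. Thus $\hat\theta$ is an unbiased linear function of $\mathbf x$ whose error is orthogonal to every $x_i-x_j$. It equals $\mathbf E[\theta\mid\mathbf x]$. ∎

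## Appendix C: Proof of Proposition 2

Condition (A) follows from Remark 1. Suppose that a bounded linear equilibrium exists. By Lemma 2, each agent $i\ne2$ plays $\mathbf E_{i,t}b_i(t)$ without noise. In particular, agents 3, 4 and 5 play their estimates of $\theta$. Agent 5 plays $\theta$ at stage 0 and agent 4 does so at stage 1. Hence agents 2 and 3 know $\theta$ from stage 2 on.

Write $a,b,F,G,Q$ for the objects of agent 2. Then $b(t)=\theta+a_3(t)/2$ and $m(b(t))=\frac32$.

*An inequality.* Let $\mathbf E_s^+$ denote conditioning on $h_{2,s}$ and $w_2(s)$. In $\Gamma_0$ we have $\nu_2(s)=0$, either by (C3) or because $w_2(s)$ is unused. Thus $\mathbf E_s^+F(t)=0$ for $t\ge s$.

Fix the values of the conditioning variables, and define summable sequences
$$\xi_t=\gamma^{(t-s)/2}\mathbf E_s^+a(t),\qquad\zeta_t=\gamma^{(t-s)/2}\mathbf E_s^+b(t),\qquad t\ge s.$$
On these indices write $Q=I-J-J^T$, with $J$ strictly upper triangular. Then $\xi-J\xi=\zeta$. Obtain $\xi'$ from $\xi$ by replacing $\xi_s$ with $(J\xi)_s$. Since $J\xi'=J\xi$,
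$$0\le\xi'^TQ\xi'=|\xi'-J\xi'|^2-|J\xi'|^2=\sum_{t>s}\zeta_t^2-\sum_{t\ge s}(\xi_t-\zeta_t)^2.$$
In particular,
$$\big(a(s)-\mathbf E_{2,s}b(s)\big)^2\le\sum_{t>s}\gamma^{t-s}\big(\mathbf E_s^+b(t)\big)^2.\tag{19}$$

Once agents 2 and 3 know $\theta$, (19) shows that $a(s)$ is a multiple of $\theta$. Write $a(0)=m_0x_2+\rho w$, with $w=w_2(0)$. Evaluating (19) at $s=0$ and $w=0$ gives
$$|m_0-\tfrac32|\le\tfrac32\sqrt{\gamma/(1-\gamma)}<\tfrac12.$$
So $m_0\ne0$. Agent 1 initially plays $(1-\frac23m_0)\theta$.

*Case $m_0\ne\frac32$.* Agent 1 reveals $\theta$ at once. Then $a(t)$ and $b(t)$ are multiples of $\theta$ for $t\ge1$. The coefficient of $\epsilon_2$ in (5) gives $G(t,0)m_0=0$ for all $t\ge1$. Equation (8) at stage 0 yields $m_0=\frac32$, a contradiction.

*Case $m_0=\frac32$.* Agent 1 reveals nothing at stage 0. Put
$$\bar x=\frac{x_3+x_4}2,\qquad \varrho=\frac{2\rho}3,\qquad k=\frac1{2+\varrho^2}.$$
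Then $a_3(1)=k(x_2+\varrho w)+(1-k)\bar x$, and agent 2 knows this quantity at stage 1. His own estimate of $\theta$ is $(x_2+\bar x)/2$. Since $b(t)=\frac32\theta$ for $t\ge2$, inequality (19) gives
$$a(1)=(1+q)\frac{x_2+\bar x}2+\frac{a_3(1)}2,\qquad|q|<\tfrac12.$$

Let $e$ be either $\epsilon_2$ or $w$, and put $d_t=\langle a(t),e\rangle$ and $d_t'=\langle b(t),e\rangle$. By (5), $d'_t=\sum_{s<t}G(t,s)d_s$. Moreover, $d_t=0$ for $t\ge2$ and $d_t'=0$ for $t\ne1$. Multiply (8) by $\gamma^sd_s$ and sum over $s=0,1$:
$$\sum_s\gamma^sd_s\big(m_2(s)-\tfrac32\big)=\sum_t\gamma^td_t'\,m_2(t).$$
Since $m_2(0)=\frac32$, $m_2(1)=\frac32+q$ and $\gamma>0$, this reduces to
$$d_1q=d_1'\big(\tfrac32+q\big).$$

For $e=w$ we have $d_1=d_1'=k\varrho/2$. Hence $\varrho=0$ and $k=\frac12$. For $e=\epsilon_2$ we then have $d_1=\frac{1+q}2+\frac14$ and $d_1'=\frac14$. This gives $q(1+q)=\frac34$, which is impossible for $|q|<\frac12$. ∎
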